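\documentclass[a4paper,11pt]{article}
\usepackage[left=3cm,top=3cm,right=3cm,bottom=3.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,framed,enumitem,hyperref}
\setenumerate{label=(\alph*),topsep=0em}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Ao}{\mathbf A}
\newcommand{\Bo}{\mathbf B}
\newcommand{\Co}{\mathbf C}
\newcommand{\Go}{\mathbf G}
\newcommand{\Ro}{\mathbf R}
\newcommand{\Uo}{\mathbf U}
\newcommand{\Vo}{\mathbf V}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\DFD}{\mathrm{DFD}}
\newcommand{\TIK}{\mathrm{TIK}}
\newcommand{\ANA}{\mathrm{ANA}}
\newcommand{\SYN}{\mathrm{SYN}}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\sign}{\operatorname{sign}}
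\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Limits of the equivalence between sparse $\ell^1$-regularization and operator-adapted frame thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft-thresholding in a diagonal frame decomposition (DFD) coincides with $\ell^1$-regularization when the DFD is an SVD. We determine what is left of this equivalence when only the frame in the signal space is an orthonormal basis. Errors are measured in the Hilbert space norm, for deterministic noise and the best a-priori parameter. For quasi-singular values and weights of power type, we find the exact set of pairs $(p,q)$ of convergence exponents that thresholding and $\ell^1$-regularization can have at the same signal, as the operator and the signal vary. For the decay $n^{-1/4}$ of the Radon transform and unit weights, it is the part of the unit square where $(4p-2)/(p+1)\le q\le 5p/(p+4)$. We then consider the Radon transform with an explicit H\"older continuous weight in the data term, uniformly as close to one as desired. For an explicit H\"older continuous image and exact data, unweighted $\ell^1$-penalties for smooth wavelets, curvelets and shearlets all give reconstructions that diverge in $L^2$, and so does total variation. DFD thresholding converges.
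\end{abstract}

\section{Introduction}

We study the recovery of an element $x$ from data
\begin{equation}\label{eq:ip}
y^\delta=\Ao x+z,\qquad \norm z\le\delta ,
\end{equation}
where $\Ao\colon\X\to\Y$ is a bounded linear operator between real Hilbert spaces that has no continuous inverse. If $x$ is expected to have few significant coefficients in a frame $(u_\la)$, one can minimize a Tikhonov functional with an $\ell^1$-penalty, in analysis or in synthesis form. Frikel and Haltmeier \cite{FH} analyze a non-iterative alternative. It requires a diagonal frame decomposition (DFD), that is, a second frame $(v_\la)$ with $\Ao^*v_\la=\kappa_\la u_\la$, and it applies soft-thresholding to the numbers $\inner{y^\delta}{v_\la}$. The model case is the wavelet-vaguelette decomposition \cite{Do}. Other filters have since been treated in \cite{EFLSH,EH}.

According to \cite{FH}, the three methods come with the same type of guarantees. They converge if the penalty of $x$ is finite, and at the linear rate under sparsity assumptions. Moreover, they are identical if the DFD is a singular value decomposition (SVD). The abstract of \cite{FH} states this equivalence for bases, but the proof uses that both $(u_\la)$ and $(v_\la)$ are orthonormal. Vaguelettes are usually not orthogonal. One might still expect the methods to have the same rates, since they differ only by an equivalent norm in the data term. This paper shows how far that expectation is correct.

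Our first two results concern an orthonormal basis $(u_n)$. They compare the errors in the norm of $\X$ at an individual signal, when each method uses its best a-priori parameter. Suppose that $\kappa_n\to0$ with $\kappa_{n+1}/\kappa_n$ bounded below, and that the penalty weights $d_n$ are comparable to a nonpositive power of $\kappa_n$. Then the two errors are comparable, uniformly in $x$ and $\delta$ and for every operator with these $\kappa_n$, if and only if the dyadic intervals contain boundedly many $\kappa_n$ (Theorem~\ref{thm:dich}). This requires exponential ill-posedness. If instead $\kappa_n$ and $d_n$ behave like powers of $n$, we determine all pairs of convergence exponents that can occur (Theorem~\ref{thm:region}). Either method can be polynomially faster than the other, and $\ell^1$-regularization can fail to converge where thresholding has a H\"older rate. Every possible pair occurs with the frame bounds of $(v_n)$ arbitrarily close to one.

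The operators in these theorems are constructed in sequence space. Our third result exhibits the failure in tomography, and it includes redundant frames. We take the Radon transform with a weighted least squares data term, where the weight is a small Weierstrass-type perturbation of the constant one. The usual wavelet, curvelet and shearlet frames still give DFDs, and thresholding converges for every image in $L^2$. Yet for a certain H\"older continuous image of infinite penalty, the analysis, synthesis and total variation reconstructions are unbounded in $L^2$ (Theorem~\ref{thm:div}). So the finite penalty assumption of \cite{FH} can be dropped for thresholding, but for neither variational method. For wavelets we also obtain a polynomial loss of rate at a $C^1$ image of finite penalty (Theorem~\ref{thm:slow}).

The closest earlier work is due to Hohage and Miller \cite{HM,MH21}. They study $\ell^1$-regularization under two-sided estimates such as $\norm{\Ao x}^2\asymp\sum_n\kappa_n^2\inner x{u_n}^2$, which for a basis amounts to having a DFD. In \cite{MH21} they characterize H\"older approximation rates by weak sequence spaces that depend only on $\kappa_n$ and $d_n$, so these characterizations do not distinguish the two methods. Our upper estimate for $\ell^1$-regularization, and hence the first inequality of Theorem~\ref{thm:region}, is close to their error bounds. To our knowledge, its sharpness, the reverse inequality and the resulting description of all pairs are new.

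Solutions of infinite penalty cause no harm for quadratic penalties in Hilbert scales under a two-sided estimate \cite{Na84}. For $\ell^1$-penalties, Gerth and Hofmann \cite{GH} prove convergence in $\ell^2$ for diagonal operators. Non-diagonal operators and total variation are covered in \cite{MH21,MH22}, with errors measured in norms between the data norm and the penalty. Theorem~\ref{thm:div} shows that convergence in $L^2$ does not follow from the two-sided estimate.

\subsection*{Outline}

Section~\ref{sec:methods} recalls the three methods. Section~\ref{sec:basis} compares them in the non-redundant case. Section~\ref{sec:radon} contains the examples for the Radon transform, and Section~\ref{sec:concl} lists what remains open.

\section{Three variants of sparse regularization}\label{sec:methods}

We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if also $B\lesssim A$. Products and quotients of sequences are taken componentwise. The synthesis operators of frames $(u_\la)$ and $(v_\la)$ are $\Uo$ and $\Vo$, and $\bar\Uo$ belongs to the canonical dual frame $(\bar u_\la)$.

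\subsection{Definitions}

\begin{definition}[DFD \cite{FH}]
A DFD for $\Ao$ consists of a frame $(u_\la)_{\la\in\Lambda}$ of $\X$, a frame $(v_\la)_{\la\in\Lambda}$ of $\overline{\ran\Ao}$ and quasi-singular values $\kappa_\la>0$ such that $\Ao^*v_\la=\kappa_\la u_\la$ for all $\la$.
\end{definition}

Fix weights $d_\la$ with $\inf d_\la>0$ and put $\tau_\la\coloneqq d_\la/\kappa_\la$. With $\soft(h,T)\coloneqq\sign(h)(\abs h-T)_+$, DFD thresholding is the map
\[
\Bo^\DFD_\al(y)\coloneqq\sum_\la\kappa_\la^{-1}\soft(\inner y{v_\la},\al\tau_\la)\,\bar u_\la .
\]
Analysis and synthesis regularization produce minimizers of
\begin{equation}\label{eq:tik}
x\mapsto\tfrac12\norm{\Ao x-y}^2+\al J(x)
\end{equation}
for the respective penalties
\[
J_\ANA(x)\coloneqq\sum_\la d_\la\abs{\inner x{u_\la}},\qquad
J_\SYN(x)\coloneqq\inf\Big\{\sum_\la d_\la\abs{\xi_\la}:\Uo\xi=x\Big\}.
\]

\subsection{Convergence of DFD thresholding}

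For $x\in\X$ define
\begin{equation}\label{eq:bias}
D(\al)\coloneqq\norm{\min(\abs{\Uo^*x},\al\tau/\kappa)}_{\ell^2},\qquad
D_\kappa(\al)\coloneqq\norm{\min(\kappa\abs{\Uo^*x},\al\tau)}_{\ell^2}.
\end{equation}
The following elementary estimate needs no assumption on $x$. For diagonal operators, compare \cite{GH}.

\begin{proposition}[Convergence for every signal]\label{prop:dfd}
For every DFD and all data \eqref{eq:ip}, with $\delta'\coloneqq\norm\Vo\delta$ and $\sup\emptyset\coloneqq0$,
\[
\norm{\Bo_\al^\DFD(y^\delta)-x}\le\norm{\bar\Uo}\big(2D(\al)+\delta'\sup\{\kappa_\la^{-1}:\al\tau_\la<\delta'\}\big).
\]
In particular, the error tends to zero if $\al\to0$ and $\delta^2/\al\to0$.
\end{proposition}

\begin{proof}
We have $\Vo^*y^\delta=h+\zeta$ with $h=\kappa\Uo^*x$ and $\norm\zeta\le\delta'$. The number $\abs{\soft(h_\la+\zeta_\la,\al\tau_\la)-h_\la}$ is at most $2\min(\abs{h_\la},\al\tau_\la)$ if $\al\tau_\la\ge\delta'$. It is at most $\min(\abs{h_\la},\al\tau_\la)+\abs{\zeta_\la}$ in any case. Dividing by $\kappa_\la$ gives the estimate. The supremum is at most $\delta'/(\al\inf d_\la)$, and $D(\al)\to0$ by dominated convergence.
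\end{proof}

\section{The non-redundant case}\label{sec:basis}

The following assumptions hold in this section.

\begin{framed}
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item\label{a1} $(u_n,v_n,\kappa_n)_{n\in\N}$ is a DFD for $\Ao$, and $(u_n)$ is an orthonormal basis.
\item\label{a2} $\kappa_n\to0$ and $\inf_n\kappa_{n+1}/\kappa_n>0$.
\item\label{a3} $\tau_n\asymp\kappa_n^{-1/\theta}$ for some $\theta\in(0,1]$.
\end{enumerate}
\end{framed}

Bounded weights correspond to $\theta=1$. Since $\tau_n\to\infty$ and $\tau_{n+1}\lesssim\tau_n$,
\begin{equation}\label{eq:nogap}
\text{for every }T\ge\tau_1\text{ there is an index }n\text{ with }T\lesssim\tau_n\le T.
\end{equation}
We identify $\X$ with $\ell^2$, so that $u_n=e_n$. Analysis and synthesis regularization are then the same method, which we denote by $\Bo^\TIK_\al$.

\begin{definition}[Errors and exponents]
For $x\in\X$ and $\mathrm M\in\{\DFD,\TIK\}$ let
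\[
\err_{\mathrm M}(\al,\delta)\coloneqq\sup_{\norm z\le\delta}\norm{\Bo^{\mathrm M}_\al(\Ao x+z)-x},\qquad
E_{\mathrm M}(\delta)\coloneqq\inf_{\al>0}\err_{\mathrm M}(\al,\delta).
\]
The exponent $p$ of $x$ is the supremum of all $\gamma\in[0,1]$ with $E_\DFD(\delta)=O(\delta^\gamma)$ as $\delta\to0$. The exponent $q$ is defined in the same way by $E_\TIK$.
\end{definition}

Thus $\al$ may depend on the method, on $x$ and on $\delta$, but not on $z$.

\subsection{Error estimates}

\begin{lemma}[Common form of the two methods]\label{lem:form}
The operator $\Vo^*\colon\overline{\ran\Ao}\to\ell^2$ is an isomorphism. Let $\Go=\id$ for $\DFD$ and $\Go=(\Vo^*\Vo)^{-1}$ for $\TIK$. Each method maps $y$ to $\eta/\kappa$, where $\eta\in\ell^2$ is the unique vector such that $\rho\coloneqq\Go(\Vo^*y-\eta)$ satisfies
\begin{equation}\label{eq:opt}
\abs{\rho_n}\le\al\tau_n\ \text{ for all }n,\qquad\rho_n=\al\tau_n\sign(\eta_n)\ \text{ if }\eta_n\ne0.
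\end{equation}
\end{lemma}

\begin{proof}
The operator $\Vo^*$ is bounded below on $\overline{\ran\Ao}$, and $\Vo^*\Ao e_n=\kappa_ne_n$. Hence it is an isomorphism. In the variable $\eta=\kappa x$, the functional \eqref{eq:tik} equals, up to a constant,
\[
\tfrac12\inner{\Go(\eta-\Vo^*y)}{\eta-\Vo^*y}+\al\sum_n\tau_n\abs{\eta_n},\qquad\Go=(\Vo^*\Vo)^{-1}.
\]
This has a unique minimizer in $\ell^2$, characterized by \eqref{eq:opt}. Its support is finite because $\rho\in\ell^2$, so $\eta/\kappa\in\ell^2$. For $\Go=\id$, condition \eqref{eq:opt} describes soft-thresholding.
\end{proof}

We call $\rho$ the dual vector. Any two pairs satisfying \eqref{eq:opt} obey
\begin{equation}\label{eq:mono}
\inner{\rho-\rho'}{\eta-\eta'}\ge0.
\end{equation}
The propagation of noise is described by
\[
\Phi(\al,\delta)\coloneqq\delta^{1+\theta}\al^{-\theta}.
\]
Indeed, $\kappa_n^{-1}\asymp\tau_n^\theta$ gives, for any sequence $\xi$,
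\begin{equation}\label{eq:basic}
\norm\xi\lesssim\delta\ \text{ and }\ \al\tau_n\lesssim\delta\text{ on }\supp\xi
\quad\Longrightarrow\quad\norm{\xi/\kappa}\lesssim\Phi(\al,\delta).
\end{equation}
In the next two lemmas the constants depend only on $\kappa$, $d$ and the frame bounds of $(v_n)$, unless stated otherwise. We write $h=\kappa x$ and $\zeta=\Vo^*z$.

\begin{lemma}[Upper estimates]\label{lem:up}\mbox{}
\begin{enumerate}
\item\label{up1} $\err_\DFD(\al,0)=D(\al)$ and $\err_\DFD(\al,\delta)\lesssim D(\al)+\Phi(\al,\delta)$.
\item\label{up2} $\err_\TIK(\al,\delta)\lesssim D(\al)+\Phi(\al,\delta+D_\kappa(\al))$. Moreover,
\[
J_\ANA\big(\Bo^\TIK_\al(\Ao x)-\Bo^\DFD_\al(\Ao x)\big)\lesssim D_\kappa(\al)^2/\al.
\]
\item\label{up3} Suppose the dual vector of $\TIK$ for exact data satisfies $\abs{\rho_n}\le\al\tau_n/2$ whenever $\al\tau_n>C_0\delta$. Then $\err_\TIK(\al,\delta)\lesssim\err_\TIK(\al,0)+\Phi(\al,\delta)$, with a constant that also depends on $C_0$.
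\end{enumerate}
\end{lemma}

\begin{proof}
\ref{up1} follows from \eqref{eq:bias}, Proposition~\ref{prop:dfd} and \ref{a3}.

\ref{up2}: Let $(\eta^0,\rho^0)$ belong to thresholding with exact data. Then $\rho^0=h-\eta^0$ and $\norm{\rho^0}=D_\kappa(\al)$. Let $(\eta,\rho)$ belong to $\TIK$ with noisy data, and put $r=h+\zeta-\eta$ and $\beta=\delta+D_\kappa(\al)$. By \eqref{eq:mono},
\[
\inner{\Go r-\rho^0}{\rho^0+\zeta-r}\ge0.
\]
Hence $\norm r^2\lesssim\beta\norm r+\beta^2$, that is, $\norm r\lesssim\beta$. With $\Sigma=\supp\eta\cup\supp\eta^0$ we obtain
\[
\norm{\eta-\eta^0}\lesssim\beta,\qquad\al\norm{\tau1_\Sigma}\le\norm\rho+\norm{\rho^0}\lesssim\beta.
\]
The first claim follows from \eqref{eq:basic} for $\xi=\eta-\eta^0$. The second follows from the Cauchy--Schwarz inequality with $\delta=0$.

\ref{up3}: Let $(\eta,\rho)$ and $(\eta',\rho')$ belong to exact and noisy data. Then $\zeta=(\eta'-\eta)+\Go^{-1}(\rho'-\rho)$. Expanding $\inner{\Go\zeta}\zeta$ and using \eqref{eq:mono} gives $\norm{\eta'-\eta}+\norm{\rho'-\rho}\lesssim\delta$. If $\al\tau_n>C_0\delta$, then $\eta_n=0$, and $\eta_n'\ne0$ forces $\al\tau_n/2\le\abs{\rho_n'-\rho_n}\lesssim\delta$. So \eqref{eq:basic} applies to $\eta'-\eta$.
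\end{proof}

\begin{lemma}[Lower estimates]\label{lem:low}
For either method, suppose that $\err(\al,\delta)\le\eps$, and let $\eta$ belong to exact data. Then
\[
\delta/\kappa_n\lesssim\eps\ \text{ for all }n\in\supp\eta,\qquad\text{and}\qquad\Phi(\al,\delta)\lesssim\eps+\delta.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:form} there is $\delta_0\asymp\delta$ such that every $\zeta$ with $\norm\zeta\le2\delta_0$ comes from some $z$ with $\norm z\le\delta$. Fix $n$. Let $s=\sign(\eta_n)$ if $\eta_n\ne0$, and $s=1$ otherwise. The pair
\[
\eta'=\eta+s\delta_0e_n,\qquad\rho'=\rho+(s\al\tau_n-\rho_n)e_n
\]
satisfies \eqref{eq:opt}. It belongs to the noise $\zeta=s\delta_0e_n+\Go^{-1}(\rho'-\rho)$. We have $\norm\zeta\le2\delta_0$ if $\eta_n\ne0$, because then $\rho'=\rho$. The same holds if $\tau_n\le T\coloneqq\delta_0/(2\al\norm{\Go^{-1}})$. In both cases $\eta/\kappa$ and $\eta'/\kappa$ lie within $\eps$ of $x$, so $\delta_0/\kappa_n\le2\eps$.

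This proves the first claim. If $T\ge\tau_1$, the index from \eqref{eq:nogap} gives $\eps\gtrsim\delta T^\theta\asymp\Phi(\al,\delta)$. Otherwise $\al\gtrsim\delta$, and $\Phi(\al,\delta)\lesssim\delta$.
\end{proof}

\subsection{Operators with coupled blocks}\label{sec:blocks}

All examples in this section come from one construction. Let $I_k,F_k\subseteq\N$ be pairwise disjoint, finite and nonempty, and put
\[
T_k=\norm{\tau1_{I_k}},\quad S_k=\norm{\tau1_{F_k}},\quad g_k=\tau1_{I_k}/T_k,\quad f_k=\tau1_{F_k}/S_k.
\]
For numbers $0<\beta_k\le\beta<1$ define on $\X=\Y=\ell^2$
\begin{equation}\label{eq:C}
\Co=\id+\sum_k\beta_k\inner{\,\cdot\,}{f_k}g_k,\qquad\Ao x=\Co(\kappa x),\qquad v_n=(\Co^*)^{-1}e_n.
\end{equation}
Then $(e_n,v_n,\kappa_n)$ is a DFD, the frame bounds of $(v_n)$ lie in $[(1+\beta)^{-2},(1-\beta)^{-2}]$, and $\Go=\Co^*\Co$. We use signals with $\kappa x=\sum_k(Y_kg_k+Z_kf_k)$, where $Y_k\ge0$, in two configurations:
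\[
\text{type I: }\ \beta_k=2S_k/T_k,\ Z_k=0;\qquad\quad
\text{type II: }\ \beta_k=S_k/T_k,\ 0\le Z_k\le\beta_kY_k.
\]
In type I, the bias on $I_k$ creates false coefficients on $F_k$. This mechanism is familiar from the failure of the irrepresentable condition for the lasso \cite{ZY}. In type II, the bias on $I_k$ cancels the bias on $F_k$.

\begin{lemma}[Explicit minimizers]\label{lem:block}
For exact data, $\TIK$ has $\eta=\sum_k(Y_k'g_k+Z_k'f_k)$. Omitting the index $k$ and writing $u=\al T$, we have
\begin{align*}
\text{type I:}&\quad Y'=(Y-u-\beta Z')_+,&Z'&=\beta\min\Big\{\frac u2,\frac{(Y-u/2)_+}{1+\beta^2}\Big\};\\
\text{type II:}&\quad Y'=(Y-u)_+,&Z-Z'&=\min\Big\{Z,\frac{\beta(u-Y)_+}{1+\beta^2}\Big\}.
\end{align*}
The dual vector vanishes outside the blocks, and $\abs{\rho_n}\le\al\tau_n/2$ on $I_k\cup F_k$ if $Y_k\le\al T_k/6$.
\end{lemma}

\begin{proof}
For $\eta$ of this form, $\rho=\sum_k(P_kg_k+Q_kf_k)$ with
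\[
P=Y-Y'+\beta(Z-Z'),\qquad Q=Z-Z'+\beta P.
\]
As $Y',Z'\ge0$, condition \eqref{eq:opt} says that $\abs P\le u$ and $\abs Q\le\al S$, with $P=u$ if $Y'>0$ and $Q=\al S$ if $Z'>0$.

In type I, $\al S=\beta u/2$. If $Y\le u/2$, then $Y'=Z'=0$, $P=Y$ and $Q=\beta Y$. Otherwise $P=u/2+Z'/\beta\le u$, with equality if $Y'>0$, and $Q=\beta u/2$.

In type II, $\al S=\beta u$. If $Y\ge u$, then $P=u$ and $Q=\beta u$. Otherwise $0\le P\le u$ and $0\le Q=(1+\beta^2)(Z-Z')+\beta Y\le\beta u$, with equality if $Z'>0$. In this case also $P\le2Y$ and $Q\le3\beta Y$.

This verifies \eqref{eq:opt} and the last claim in both types.
\end{proof}

In type I it follows that
\begin{equation}\label{eq:typeI}
Z_k'\le\min(Y_k,\al T_k)\asymp Y_k-Y_k',\qquad Z_k'=\beta_k\al T_k/2\ \text{ if }Y_k\ge2\al T_k.
\end{equation}

\subsection{Equivalence up to constants}

\begin{theorem}[Characterization of equivalence]\label{thm:dich}
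Let $\kappa$ and $d$ satisfy \ref{a2} and \ref{a3}, and put $m_j\coloneqq\#\{n:2^{-j-1}<\kappa_n\le2^{-j}\}$.
\begin{enumerate}
\item\label{d1} If $\sup_jm_j<\infty$, then every operator satisfying \ref{a1} has $E_\TIK(\delta)\asymp E_\DFD(\delta)$, uniformly in $x\in\X$ and $\delta>0$.
\item\label{d2} If $\sup_jm_j=\infty$, there is an operator satisfying \ref{a1} for which $E_\TIK(\delta)\lesssim E_\DFD(\delta)$ does not hold uniformly in $x$ and $\delta$. The frame bounds of $(v_n)$ can be taken arbitrarily close to one.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{d1}: We compare both errors with
\[
E_0(\delta)\coloneqq\inf\{\eps>0:\norm{x1_{\{\kappa<\delta/\eps\}}}\le\eps\}.
\]
If $\err(\al,\delta)\le\eps$, then by Lemma~\ref{lem:low} the reconstruction from exact data vanishes on $\{\kappa<\delta/(C\eps)\}$, for a constant $C\ge1$. Hence $E_0(\delta)\le C\eps$.

Conversely, let $\eps$ belong to the set that defines $E_0(\delta)$. Put $k=\delta/\eps$ and $\al=\delta k^{1/\theta}$, so that $\Phi(\al,\delta)=\eps$. The assumption gives $\sum_{\kappa_n\ge k}\kappa_n^{-s}\lesssim k^{-s}$ for each $s>0$. Splitting the sums in \eqref{eq:bias} at $\kappa_n=k$, we find
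\[
D_\kappa(\al)\lesssim\al k^{-1/\theta}+k\eps=2\delta,\qquad D(\al)\lesssim\al k^{-1-1/\theta}+\eps=2\eps.
\]
By Lemma~\ref{lem:up}, both errors are $\lesssim\eps$.

\ref{d2}: Fix a small $\beta>0$. Let $I_k$ be the index sets of dyadic intervals with $\#I_k\to\infty$. Then $T_k\to\infty$. By \eqref{eq:nogap} we can choose $F_k=\{n_k\}$ with $T_k\lesssim\tau_{n_k}\le\beta T_k/2$. After passing to a subsequence, all these sets are disjoint. Take the operator of type I, the noise level $\delta=1$, and the single-block signal $x=Yg_k/\kappa$ with $Y=T_k^\theta$.

By \eqref{eq:typeI}, $\err_\TIK(\al,0)\gtrsim\al T_k^{1+\theta}$ if $Y\ge2\al T_k$, and $\err_\TIK(\al,0)\gtrsim Y$ otherwise. Lemma~\ref{lem:low} gives $\err_\TIK(\al,1)+1\gtrsim\al^{-\theta}$. Therefore $E_\TIK(1)\gtrsim T_k^\theta$ for large $k$.

On $I_k$ we have $\kappa_n^{-1}\asymp T_k^\theta(\#I_k)^{-\theta/2}$, so $D(\al)\lesssim\al T_k^{1+\theta}(\#I_k)^{-\theta/2}$. Lemma~\ref{lem:up}\ref{up1} with $\al=(\#I_k)^{\theta/4}/T_k$ yields $E_\DFD(1)=o(T_k^\theta)$.
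\end{proof}

\subsection{Convergence rates}

We now turn to mildly ill-posed problems and assume the following.

\begin{framed}
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]\setcounter{enumi}{3}
\item\label{a4} $\kappa_n\asymp n^{-a}$ and $d_n\asymp n^{c-a}$, where $0<a\le c$. We put $b\coloneqq a+c$.
\end{enumerate}
\end{framed}

Then $\tau_n\asymp n^c$ and $\tau_n/\kappa_n\asymp n^b$. Assumptions \ref{a2} and \ref{a3} hold with $\theta=a/c$, and $\Phi(\al,\delta)=\al(\delta/\al)^{b/c}$. Rates in $\delta$ are converted into rates in $\al$ by the increasing bijection
\[
\Psi\colon[0,1]\to[0,1],\qquad\Psi(\gamma)\coloneqq\frac{a\gamma}{b-c\gamma}.
\]

\begin{lemma}[Computing the exponents]\label{lem:exp}
Let \ref{a1} and \ref{a4} hold.
\begin{enumerate}
\item\label{e1} $\Psi(p)=\sup\{\varrho\in[0,1]:D(\al)=O(\al^\varrho)\text{ as }\al\to0\}$.
\item\label{e2} If $\varrho\ge0$ and $\err_\TIK(\al,0)\gtrsim\al^\varrho$ for all small $\al$, then $\Psi(q)\le\varrho$.
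\item\label{e3} If $0<\varrho\le1$ and $\err_\TIK(\al,\delta)\lesssim\al^\varrho$ whenever $\al$ is small and $\Phi(\al,\delta)=\al^\varrho$, then $\Psi(q)\ge\varrho$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\gamma\in(0,1]$, the parameter $\al_\delta=\delta^{(b-c\gamma)/a}$ satisfies $\Phi(\al_\delta,\delta)=\delta^\gamma=\al_\delta^{\Psi(\gamma)}$. This gives \ref{e3} and, with Lemma~\ref{lem:up}\ref{up1}, the inequality $\ge$ in \ref{e1}. By Lemma~\ref{lem:low}, for either method and $\delta\le1$,
\begin{equation}\label{eq:alpha}
\err(\al,\delta)\lesssim\delta^\gamma\quad\Longrightarrow\quad\al\gtrsim\al_\delta.
\end{equation}
The function $D$ is nondecreasing, and $D(C\al)\le CD(\al)$ for $C\ge1$. So $E_\DFD(\delta)=O(\delta^\gamma)$ implies $D(\al_\delta)\lesssim\al_\delta^{\Psi(\gamma)}$, which completes \ref{e1}.

In \ref{e2} we have $\err_\TIK(\al,0)\gtrsim\min(\al,1)^\varrho$ for all $\al$, because $\Ao$ is injective and the residual of a Tikhonov minimizer is nondecreasing in $\al$. If $E_\TIK(\delta)=O(\delta^\gamma)$, then \eqref{eq:alpha} gives $\al_\delta^\varrho\lesssim\al_\delta^{\Psi(\gamma)}$, and so $\Psi(\gamma)\le\varrho$.
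\end{proof}

\begin{theorem}[The possible pairs of exponents]\label{thm:region}
Let $\kappa$ and $d$ satisfy \ref{a4}, and put
\[
K_1\coloneqq1+\frac a{c(2b+1)},\qquad K_2\coloneqq1+\frac a{b(2b+1)}.
\]
For every operator satisfying \ref{a1} and every $x\in\X$,
\begin{equation}\label{eq:region}
\frac{1-q}{b-cq}\le K_1\frac{1-p}{b-cp}\qquad\text{and}\qquad q(1-p)\le K_2\,p(1-q).
\end{equation}
Conversely, every $(p,q)\in[0,1]^2$ satisfying \eqref{eq:region} is the pair of exponents of some signal for some operator satisfying \ref{a1}. The frame bounds of $(v_n)$ can be taken arbitrarily close to one.
\end{theorem}

\begin{proof}
\emph{First inequality.} It is equivalent to $1-\Psi(q)\le K_1(1-\Psi(p))$, and it is trivial for $p=0$. Otherwise take $t>0$ with $t/(t+b+\frac12)<\Psi(p)$, and write
\begin{equation}\label{eq:m}
\al=m^{-t-b-1/2},\qquad m\ge1.
\end{equation}
Then $D(\al)\lesssim m^{-t}$ by Lemma~\ref{lem:exp}\ref{e1}. Splitting at $n=m$ gives
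\[
D_\kappa(\al)\lesssim\al m^{c+1/2}+m^{-a}D(\al)\lesssim m^{-t-a}.
\]
For $\delta=m^{-t-a}$, Lemma~\ref{lem:up}\ref{up2} yields $\err_\TIK(\al,\delta)\lesssim\Phi(\al,\delta)=m^{-t+a/(2c)}$. By Lemma~\ref{lem:exp}\ref{e3}, or trivially if $t\le a/(2c)$,
\[
1-\Psi(q)\le1-\frac{t-a/(2c)}{t+b+1/2}=K_1\Big(1-\frac t{t+b+1/2}\Big).
\]
Now let $t/(t+b+\frac12)$ tend to $\Psi(p)$.

\emph{Second inequality.} It is trivial for $q=0$. Otherwise let $0<\gamma<q$. For small $\delta$ put $\eps=\delta^\gamma$ and $L=(\eps/\delta)^{1/a}$, and choose $\al$ with $\err_\TIK(\al,\delta)\le\eps$. Let $(\eta,\rho)$ belong to exact data and let $\Sigma=\supp\eta$. By Lemma~\ref{lem:low} and \eqref{eq:alpha},
\[
n\lesssim L\ \text{ on }\Sigma,\qquad\al\gtrsim\eps L^{-b}.
\]
The residual $r=\kappa x-\eta$ satisfies $\rho=\Go r$ and $\norm{r/\kappa}\le\eps$. For $m\ge1$ we use $\abs{\rho_n}\le\al\tau_n$ if $n\le m$, and $\kappa_n\lesssim m^{-a}$ if $n>m$. This gives
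\[
\norm\rho^2\lesssim\inner r\rho\lesssim\norm\rho\,\big(\al m^{c+1/2}+\eps m^{-a}\big).
\]
With $m=L^{2b/(2b+1)}$ it follows that
\[
\norm{\tau1_\Sigma}\le\norm\rho/\al\lesssim m^{c+1/2}+L^bm^{-a}=2L^bm^{-a},
\]
and therefore $\norm{(\tau/\kappa)1_\Sigma}\lesssim L^b(L/m)^a=L^{K_2b}$. Outside $\Sigma$, the signal has norm at most $\eps$. Hence $D(\al')\lesssim\eps$ for $\al'=\eps L^{-K_2b}$. At the noise level
\[
\delta'=\eps L^{-K_2a}=\delta^{\gamma+K_2(1-\gamma)}
\]
we have $\Phi(\al',\delta')=\eps$, so $E_\DFD(\delta')\lesssim\eps$. Thus $p\ge\gamma/(\gamma+K_2(1-\gamma))$. Letting $\gamma\to q$ gives the claim.

\emph{Construction.} The diagonal operator realizes $(1,1)$ with $x=e_1$, and $(0,0)$ with $x_n=n^{-1/2}/\log(n+1)$. Every other pair in \eqref{eq:region} has either $0<p<1$ and $q\le p$, or $0<p\le q<1$.

Let $t>0$ and $0\le\mu\le1/(2c)$. For $k\ge2$, let $I_k$ consist of the even integers in $[2^{k+k_0},2^{k+k_0+1})$. Let $F_k$ consist of the first $\lceil2^{(1-2c\mu)k-2}\rceil$ odd integers that are at least $2^{(1+\mu)k}$. These are smaller than $2^{(1+\mu)k+1}$, so all sets are disjoint. Moreover,
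\[
T_k\asymp2^{(c+1/2)(k+k_0)},\qquad S_k\asymp2^{(c+1/2)k}.
\]
A large $k_0$ makes $\sup_k\beta_k$ as small as we wish in both types. We fix $k_0$, after which $\beta_k\asymp1$.

Put $Y_k=2^{-(t+a)k}$ and parametrize $\al$ by \eqref{eq:m}. Then
\begin{gather}
Y_k/(\al T_k)\asymp(m2^{-k})^{t+b+1/2},\label{eq:ratio}\\
\err_\TIK(\al,0)^2\asymp\sum_k\Big(4^{ak}(Y_k-Y_k')^2+4^{a(1+\mu)k}(Z_k-Z_k')^2\Big).\label{eq:exact}
\end{gather}
By \eqref{eq:ratio} and Lemma~\ref{lem:block}, $\abs{\rho_n}>\al\tau_n/2$ can only happen for $n\lesssim m^{1+\mu}$. So Lemma~\ref{lem:up}\ref{up3} applies, with a fixed $C_0$, whenever $\al m^{(1+\mu)c}\le\delta$. This condition is equivalent to
\begin{equation}\label{eq:margin}
\Phi(\al,\delta)\ge m^{-t+b\mu-1/2}.
\end{equation}

\emph{Pairs with $q\le p$.} Use type I. Within each block the entries of $x$ are comparable, and so are the thresholds. Hence, for large $m$,
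\[
D(\al)^2\asymp\sum_k\min\big(2^{-tk},\al2^{(b+1/2)k}\big)^2\asymp m^{-2t}.
\]
The largest $k$ with $Y_k\ge2\al T_k$ has $2^k\asymp m$. By \eqref{eq:typeI} and \eqref{eq:exact} it gives $\err_\TIK(\al,0)\gtrsim m^{-t+a\mu}$. If $a\mu\ge t$, then $q=0$. If $a\mu<t$, summing two geometric series in \eqref{eq:exact} gives the matching upper bound. In that case $\Phi(\al,\delta)=m^{-t+a\mu}$ satisfies \eqref{eq:margin}, because $c\mu\le1/2$. By Lemma~\ref{lem:exp},
\[
\Psi(p)=\frac t{t+b+1/2},\qquad\Psi(q)=\frac{(t-a\mu)_+}{t+b+1/2}.
\]
Any $p\in(0,1)$ arises from some $t$. As $\mu$ runs through $[0,1/(2c)]$, the exponent $q$ takes all values from $p$ down to the smallest one allowed by \eqref{eq:region}.

\emph{Pairs with $p\le q$.} Use type II with $\mu\le1/(2b)$ and $Z_k=\beta_kY_k2^{-a\mu k}$. Then $\norm{x1_{F_k}}\asymp\norm{x1_{I_k}}\asymp2^{-tk}$. The second term in \eqref{eq:exact} vanishes if $Y_k\ge\al T_k$. Otherwise $Y_k'=0$, and it is at most a constant times the first term. Hence $\err_\TIK(\al,0)\asymp m^{-t}$. The choice $\Phi(\al,\delta)=m^{-t}$ satisfies \eqref{eq:margin}, because $b\mu\le1/2$. Thresholding does have a bias on $F_k$, and
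\[
D(\al)^2\asymp\sum_k\min\big(2^{-tk},\al2^{(b+1/2+a\mu)k}\big)^2.
\]
By Lemma~\ref{lem:exp},
\[
\Psi(p)=\frac t{t+b+1/2+a\mu},\qquad\Psi(q)=\frac t{t+b+1/2}.
\]
Since $1/\Psi(\gamma)-1=(b/a)(1/\gamma-1)$, this means
\[
\frac{1-p}p=\Big(1+\frac{2a\mu}{2b+1}\Big)\frac{1-q}q.
\]
Any $q\in(0,1)$ arises from some $t$, and the factor runs through $[1,K_2]$.
\end{proof}

\begin{remark}[Bounded weights]\label{rem:unit}
For $d_n\asymp1$, the inequalities \eqref{eq:region} read
\[
\frac{(4a+3)p-2}{4a+p}\le q\le\frac{(8a+3)p}{8a+2+p}.
\]
Type I with $t=1/2$ and $\mu=1/(2a)$ gives a signal with $\abs{x_n}\lesssim1/n$ and $\inf_\al\err_\TIK(\al,0)>0$. So in the convergence theorem for $\ell^1$-regularization, the assumption $x\in\ell^1$ cannot be relaxed to weak $\ell^1$, even near an SVD.
\end{remark}

\begin{remark}[Prescribed operators]
Any operator satisfying \ref{a1} takes the form \eqref{eq:C} if $\overline{\ran\Ao}$ is given the equivalent norm $\norm{\Co\Vo^*y}$. Under \ref{a4}, all pairs in \eqref{eq:region} therefore occur for a prescribed operator and basis, provided the Hilbert norm of the data may be replaced by an equivalent one.
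\end{remark}

\section{Radon transform}\label{sec:radon}

We now change the data norm only by a weight function. Let $\Omega\subseteq\R^2$ be a bounded open set that contains the open unit disk $B$. Let $\X=L^2(\Omega)$, with functions extended by zero, and $\Y=L^2([0,2\pi)\times\R)$. With $\mathbf n(\vartheta)=(\cos\vartheta,\sin\vartheta)$, the Radon transform and its adjoint are
\[
\Ro h(\vartheta,s)=\int_\R h(s\mathbf n(\vartheta)+r\mathbf n(\vartheta)^\perp)\,dr,\qquad
\Ro^*H(x)=\int_0^{2\pi}H(\vartheta,x\cdot\mathbf n(\vartheta))\,d\vartheta.
\]
We use the following facts; see \cite[Theorems II.1.1 and II.5.1]{Na01} for the first two.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item\label{r1} The Fourier transform of $\Ro h(\vartheta,\cdot)$ at $\la$ is $\hat h(\la\mathbf n(\vartheta))$, where $\hat h(\xi)=\int h(x)e^{-ix\cdot\xi}dx$.
\item\label{r2} $\norm{\Ro h}\asymp\norm h_{H^{-1/2}(\R^2)}$ for $h\in\X$.
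\item\label{r3} If the Fourier transform of $H\in\Y$ in $s$ vanishes for $\abs\la<M$, then $\norm{\Ro^*H}_\X\lesssim M^{-1/2}\norm H$.
\end{enumerate}
The third follows from \ref{r1} by pairing $H$ with $\Ro h$, since $\iint_{\abs\la\ge M}\abs{\hat h(\la\mathbf n(\vartheta))}^2d\la\,d\vartheta\lesssim M^{-1}\norm h^2$.

For a weight with $1/2\le w\le3/2$ we put $\Ao=\sqrt w\,\Ro$. The data term in \eqref{eq:tik} is then a weighted least squares fit of the sinogram.

\subsection{Frames and penalties}

Besov spaces are taken on $\R^2$ unless a domain is indicated. We use their standard properties \cite{Tr}, in particular $\abs{\inner hg}\lesssim\norm h_{B^\sigma_{1,\infty}}\norm g_{B^{-\sigma}_{\infty,1}}$. We say that a subadditive, absolutely homogeneous functional $J\colon\X\to[0,\infty]$ has \emph{type $(\sigma_1,\sigma_2)$} if the following hold.

\begin{framed}
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
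\item\label{p1} $\abs{\inner hg}\lesssim J(h)\norm g_{B^{-\sigma_1}_{\infty,1}}$ for all $h\in\X$ and all $g\in C_c^\infty(B)$ with mean zero.
\item\label{p2} $J(\varphi)\lesssim\norm\varphi_{B^{\sigma_2}_{1,1}}$ for all $\varphi\in C_c^\infty(B)$.
\end{enumerate}
\end{framed}

In the frame examples we take $d_\la=1$, and $j=j(\la)\ge0$ is the scale of $u_\la$.

\begin{example}[Wavelets]\label{ex:wav}
Let $\Omega$ be a square and $(u_\la)$ a boundary-adapted orthonormal wavelet basis \cite{CDV,Co}. We take it regular enough that
\begin{equation}\label{eq:wav}
\norm h_{B^\sigma_{r,r}(\Omega)}\asymp\norm{(2^{j(\sigma+1-2/r)}\inner h{u_\la})_\la}_{\ell^r},\qquad0<\sigma\le3,\quad r\in\{1,2,\infty\}.
\end{equation}
Then $J_\ANA=J_\SYN$ is equivalent to the norm of $B^1_{1,1}(\Omega)$ and has type $(1,1)$.
\end{example}

\begin{example}[Curvelets and shearlets]\label{ex:curv}
Let $(\tilde u_\la)$ be a real-valued smooth Parseval frame of curvelets \cite{CD} or shearlets \cite{GL} for $L^2(\R^2)$. We index the scales so that $\tilde u_\la$ has frequencies $\abs\xi\asymp2^j$, or $\abs\xi\lesssim1$ for $j=0$. Each scale has $O(2^{j/2})$ orientations. The elements have amplitude $O(2^{3j/4})$ and decay rapidly away from lattice cells of size $2^{-j}\times2^{-j/2}$. Thus
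\[
\norm{\tilde u_\la}_{L^1}\lesssim2^{-3j/4},\qquad\sup_x\sum_{j(\la)=j}\abs{\tilde u_\la(x)}\lesssim2^{5j/4}.
\]
The restrictions $u_\la$ to $\Omega$ form a Parseval frame of $\X$, so $J_\SYN\le J_\ANA$. Only boundedly many Littlewood--Paley pieces of a function contribute to one scale. Hence the first bound gives $\sup_\la\abs{\inner g{u_\la}}\lesssim\norm g_{B^{-3/4}_{\infty,1}}$, and the second gives $J_\ANA(\varphi)\lesssim\norm\varphi_{B^{5/4}_{1,1}}$. Both penalties therefore have type $(3/4,5/4)$.
\end{example}

\begin{example}[Total variation]\label{ex:tv}
The total variation on $\Omega$ has type $(1,1)$. Property \ref{p2} is the embedding $B^1_{1,1}\subseteq W^{1,1}$. For \ref{p1}, let $h_B$ be the mean of $h$ over $B$ and replace $h$ by $(h-h_B)1_B$. By the Poincar\'e and trace inequalities, its norm in $BV(\R^2)\subseteq B^1_{1,\infty}$ is bounded by a constant times the total variation of $h$.
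\end{example}

\begin{lemma}[DFD for the weighted transform]\label{lem:radonDFD}
For every measurable weight with $1/2\le w\le3/2$, the frames in Examples~\ref{ex:wav} and \ref{ex:curv} are part of a DFD for $\Ao$ with $\kappa_\la=2^{-j/2}$. The frame bounds are uniform in $w$.
\end{lemma}

\begin{proof}
We first note that $\sum_\la\kappa_\la^2\inner h{u_\la}^2\asymp\norm h^2_{H^{-1/2}(\R^2)}$ on $\X$. For wavelets this is dual to \eqref{eq:wav} with $r=2$ and $\sigma=1/2$. In Example~\ref{ex:curv}, the Parseval property bounds the energy of the coefficients at one scale by the energy of $h$ in the neighboring dyadic frequency annuli, and vice versa.

By \ref{r2}, this sum is comparable to $\norm{\Ao h}^2$. Hence $\inner{\Ao h}{v_\la}\coloneqq\kappa_\la\inner h{u_\la}$ defines elements $v_\la\in\overline{\ran\Ao}$. They satisfy the frame inequalities on $\ran\Ao$, and so on its closure.
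\end{proof}

By Proposition~\ref{prop:dfd}, thresholding in these frames converges for every image in $L^2(\Omega)$ and every such weight.

\subsection{The weight and the image}

Let $t,\mu,\nu>0$, and put $N_k=2^k$ and $M_k=N_k^{1+\mu}$. Let $\eps_k=\eps N_k^{-\nu}$, where $\eps>0$ is any number with $\sum_{k\ge1}\eps_k\le1/2$. Fix a nonzero function $0\le\chi\in C_c^\infty((1/4,1/2))$. In polar coordinates $x=r\mathbf n(\omega)$, define
\begin{align}
w(\vartheta,s)&\coloneqq1+\sum_{k\ge1}\eps_k\cos(N_k\vartheta)\cos(M_ks),\label{eq:w}\\
f&\coloneqq\sum_{k\ge1}N_k^{-t}\,h_k,\qquad h_k(x)\coloneqq\chi(r)\cos(N_k\omega).\label{eq:f}
\end{align}
Both functions are H\"older continuous, $f$ with exponent $t$ if $t<1$, and $f\in C^1$ if $t>1$. As $\eps\to0$, the weight tends to one uniformly. For $\sigma>0$ we have
\begin{equation}\label{eq:hk}
\norm{h_k}_{B^\sigma_{1,1}}+\norm{h_k}_{B^\sigma_{\infty,\infty}}\lesssim N_k^\sigma,\qquad\norm{\Ao h_k}\lesssim N_k^{-1/2}.
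\end{equation}
The first estimate follows by interpolation from the bounds on the derivatives. For the second, $h_k=N_k^{-1}\operatorname{div}(x^\perp\chi(r)\sin(N_k\omega))$ has $H^{-1}$-norm $O(N_k^{-1})$; interpolate with $L^2$ and use \ref{r2}.

The next lemma is the main step. It shows that $\Ao^*\Ao$ maps a concentrated wave of frequency $M_k$ essentially to a widely spread pattern of the much lower frequency $N_k$.

\begin{lemma}[Test functions]\label{lem:test}
For all large $k$ there are $\varphi_k,g_k\in C_c^\infty(B)$ with the following properties. The function $g_k$ has mean zero and does not depend on $t,\mu,\nu,\eps$, and
\begin{enumerate}
\item\label{t1} $\norm{\Ao^*\Ao\varphi_k-\eps_kg_k}_\X\lesssim N_k^{-\mu/2}$;
\item\label{t2} $\norm{\varphi_k}_{B^\sigma_{1,1}}\lesssim N_k^{\sigma+\mu(\sigma+1/2)}$ and $\norm{g_k}_{B^{-\sigma}_{\infty,1}}\lesssim N_k^{-\sigma}$ for each $\sigma>0$;
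\item\label{t3} $N_k^t\inner f{g_k}=\inner{h_k}{g_k}$ tends to a positive limit.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $N=N_k$ and $M=M_k$, with $k\ge2$ so large that $M\ge16N$. Fix an even real Schwartz function $\psi$ such that $\hat\psi(\la)$ is positive for $2<\abs\la<4$ and zero elsewhere. Define $\varphi$ and $g$ on $\R^2$ by
\[
\hat\varphi(\xi)=\hat\psi\Big(\frac{\abs\xi-M}N\Big),\qquad
g(x)=N\int_0^{2\pi}\psi(Nx\cdot\mathbf n(\vartheta))\cos(N\vartheta)\,d\vartheta.
\]
Let $\chi_0\in C_c^\infty(B)$ be radial and equal to one for $\abs x\le3/4$. We put $\varphi_k=\chi_0\varphi$ and $g_k=\chi_0g$.

\emph{Estimates for $\varphi$.} The derivatives of $\hat\varphi$ of order $l$ are $O(N^{-l})$ and are supported in an annulus of area $O(MN)$. By Plancherel's theorem, $\norm{(1+N\abs x)^l\varphi}_{L^2}\lesssim(MN)^{1/2}$ for every $l$. The Cauchy--Schwarz inequality gives $\norm\varphi_{L^1}\lesssim(M/N)^{1/2}$. Applied along each line, it also gives
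\begin{equation}\label{eq:tail}
\norm{\Ro(\varphi-\varphi_k)}\lesssim\norm{(1+\abs x)(1-\chi_0)\varphi}_{L^2}=O(N^{-l})\quad\text{for every }l.
\end{equation}

\emph{Estimates for $g$.} The decay of $\psi$ implies $\abs{g(x)}\lesssim1/r$. By Fourier inversion,
\[
g(x)=\frac N{4\pi}\sum_\pm\int_0^{2\pi}\!\!\int_\R\hat\psi(\la)\,e^{iN(\la r\cos(\vartheta-\omega)\pm\vartheta)}\,d\la\,d\vartheta.
\]
The phase is stationary in $(\la,\vartheta)$ only if $\abs\la r=1$, which on $\supp\hat\psi$ requires $1/4\le r\le1/2$. The integrand is periodic in $\vartheta$. Integration by parts therefore shows that $g=O(N^{-l})$ for every $l$, uniformly for $r\le1/5$ and on bounded parts of $r\ge3/4$. Consequently
\begin{equation}\label{eq:g}
\norm g_{L^\infty(\R^2)}\lesssim1,\qquad\norm{g-g_k}_{L^2(\Omega)}=O(N^{-l}).
\end{equation}
The frequencies of $\varphi$ and $g$ satisfy $\abs\xi\asymp M$ and $\abs\xi\asymp N$, respectively. Multiplication by $\chi_0$ is bounded on every Besov space. This proves \ref{t2}.

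\emph{Proof of \ref{t1}.} By \ref{r1}, $\Ro\varphi(\vartheta,s)=2N\cos(Ms)\psi(Ns)$. Multiplying by \eqref{eq:w} and expanding the products of cosines, we obtain
\[
w\,\Ro\varphi=\eps_kN\psi(Ns)\cos(N\vartheta)+H,\qquad\norm H\lesssim N^{1/2}.
\]
Each term of $H$ is $\psi(Ns)$ times a function of $\vartheta$ and a cosine in $s$. The frequency of that cosine is $M$, or $M_l+M$, or $\abs{M_l-M}$ with $l\ne k$, and so it is at least $M/2$. Hence $H$ has no frequencies below $M/2-4N\ge M/4$. By \ref{r3}, $\norm{\Ro^*(w\Ro\varphi)-\eps_kg}_\X\lesssim(N/M)^{1/2}$. Together with \eqref{eq:tail} and \eqref{eq:g} this gives \ref{t1}.

\emph{Proof of \ref{t3}.} Since $\psi$ is even and $N$ is divisible by four,
\[
g(x)=2\cos(N\omega)\int_{-N\pi/2}^{N\pi/2}\psi\big(rN\sin(y/N)\big)\cos y\,dy.
\]
Thus $g_k$ has mean zero and is orthogonal to $h_l$ for $l\ne k$. On the interval of integration, $\abs{N\sin(y/N)}\ge2\abs y/\pi$. By dominated convergence the integral tends to $r^{-1}\hat\psi(1/r)$, and
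\[
\inner{h_k}{g_k}\to2\pi\int\chi(r)\hat\psi(1/r)\,dr>0.\qedhere
\]
\end{proof}

From now on $f_\al$ denotes any minimizer of \eqref{eq:tik} for the exact data $y=\Ao f$. Comparing $f_\al$ with $f_\al+s\varphi_k$ as $s\to0$ gives $\abs{\inner{f-f_\al}{\Ao^*\Ao\varphi_k}}\le\al J(\varphi_k)$. By Lemma~\ref{lem:test}\ref{t1},
\begin{equation}\label{eq:key}
CN_k^{-\mu/2}\norm{f-f_\al}\ge\eps_k\abs{\inner{f-f_\al}{g_k}}-\al J(\varphi_k).
\end{equation}

\subsection{Divergence}

\begin{theorem}[Divergence of variational regularization]\label{thm:div}
Let $0<t<\sigma_1\le\sigma_2$ satisfy
\begin{equation}\label{eq:t}
(\sigma_2-t)\big(\sigma_2+2t(1+\sigma_2)\big)<(\sigma_1-t)(1+\sigma_2+t).
\end{equation}
Then there are $\mu,\nu,\gamma>0$ such that the following holds for the weight \eqref{eq:w}, with any admissible $\eps$, and the image \eqref{eq:f}. For every penalty of type $(\sigma_1,\sigma_2)$, all minimizers for exact data satisfy
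\[
\norm{f_\al}_{L^2}\gtrsim\al^{-\gamma}\ \text{ for all small }\al,\qquad\text{and}\qquad\inf_{\al>0}\norm{f_\al-f}_{L^2}>0.
\]
In particular, no parameter choice rule, a-priori or a-posteriori, makes the method converge at $f$.
\end{theorem}

\begin{proof}
By \eqref{eq:t} we can choose $\beta>0$, then $\mu>2t$ close to $2t$, and then $0<\nu<\mu/2-t$, such that
\begin{equation}\label{eq:beta}
\sigma_2-t<\beta(\sigma_1-t),\qquad\beta\big(\sigma_2+t+\nu+\mu(\sigma_2+\tfrac12)\big)<1+\sigma_2+t.
\end{equation}
Write $\al=L^{-1-\sigma_2-t}$, and let $f^L$ be the part of \eqref{eq:f} with $N_k\le L$. By \eqref{eq:hk} and \ref{p2}, $J(f^L)\lesssim L^{\sigma_2-t}$ and $\norm{\Ao(f-f^L)}\lesssim L^{-t-1/2}$. Minimality gives
\[
J(f_\al)\le J(f^L)+\frac{\norm{\Ao(f-f^L)}^2}{2\al}\lesssim L^{\sigma_2-t}.
\]
Choose $k$ with $L^\beta\le N_k<2L^\beta$. By \ref{p1}, \ref{p2}, Lemma~\ref{lem:test}\ref{t2} and \eqref{eq:beta}, as $\al\to0$,
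\begin{align*}
\abs{\inner{f_\al}{g_k}}&\lesssim L^{\sigma_2-t}N_k^{-\sigma_1}=o(N_k^{-t}),\\
\al J(\varphi_k)&\lesssim L^{-1-\sigma_2-t}N_k^{\sigma_2+\mu(\sigma_2+1/2)}=o(N_k^{-t-\nu}).
\end{align*}
On the other hand, $\inner f{g_k}\asymp N_k^{-t}$. So \eqref{eq:key} yields $\norm{f-f_\al}\gtrsim N_k^{\mu/2-t-\nu}$, which is comparable to a negative power of $\al$. This proves the first claim.

Suppose that $f_{\al_i}\to f$ for some sequence $(\al_i)$. By the first claim, the $\al_i$ are bounded away from zero, so $J(f_{\al_i})\le\norm{\Ao f}^2/(2\al_i)$ is bounded. Passing to the limit in \ref{p1} gives $\abs{\inner f{g_k}}\lesssim N_k^{-\sigma_1}$. This contradicts Lemma~\ref{lem:test}\ref{t3}, because $t<\sigma_1$.
\end{proof}

For wavelets and total variation, \eqref{eq:t} means $t<1/3$. For type $(3/4,5/4)$ it holds with $t=1/50$. A penalty of type $(1,1)$ also has type $(3/4,5/4)$. Hence one weight and one image give divergence for all penalties in Examples~\ref{ex:wav}--\ref{ex:tv} at once.

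\subsection{Loss of rate at an image of finite penalty}

Ordered by scale, the wavelets of Example~\ref{ex:wav} satisfy \ref{a1} and \ref{a4} with $a=c=1/4$. Thus $\Psi(\gamma)=\gamma/(2-\gamma)$.

\begin{theorem}[Different rates for wavelets]\label{thm:slow}
Consider Example~\ref{ex:wav} and the weight \eqref{eq:w} with $\mu=3/5$, $\nu=1/100$ and any admissible $\eps$. There is $t>1$ such that the image \eqref{eq:f} satisfies $J_\ANA(f)<\infty$ and has exponents $p>1/2$ and $q<2/5$.
\end{theorem}

\begin{proof}
Until $t$ is fixed, all constants are uniform in $t\in[1,2]$. Using \eqref{eq:wav} with $\sigma=1/2$ and $\sigma=3$, together with \eqref{eq:hk} and Lemma~\ref{lem:test}\ref{t2}, we get
\begin{equation}\label{eq:coef}
\abs{\inner f{u_\la}}\lesssim2^{-j(1+t)},\qquad
N_k\abs{\inner{g_k}{u_\la}}\lesssim\min\big\{(N_k2^{-j})^{1/2},(2^j/N_k)^2\big\}.
\end{equation}
Scale $j$ has $O(4^j)$ wavelets, so the penalty of $f$ is finite for $t>1$. The thresholds for the coefficients are $\al\tau_\la/\kappa_\la=\al2^j$. Writing $\al=L^{-2-t}$, we obtain
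\[
D(\al)\lesssim L^{-t},\qquad D_\kappa(\al)\lesssim L^{-t-1/2}.
\]
For $t>1$, Lemma~\ref{lem:exp}\ref{e1} gives $\Psi(p)\ge t/(t+2)>1/3$, that is, $p>1/2$.

Let $f^0=\Bo_\al^\DFD(\Ao f)$. Its coefficients vanish unless $2^j\lesssim L$, and they obey the first bound in \eqref{eq:coef}. Therefore
\[
\sum_{N_k\ge L}N_k\abs{\inner{f^0}{g_k}}\lesssim\sum_{N_k\ge L}N_k^{-2}L^{3-t}\lesssim L^{1-t}.
\]
By Lemma~\ref{lem:up}\ref{up2}, $J_\ANA(f_\al-f^0)\lesssim L^{1-t}$. By \eqref{eq:coef}, $\sum_kN_k\abs{\inner{g_k}{u_\la}}\lesssim1$ for every $\la$. Together these estimates give
\[
\sum_{N_k\ge L}N_k\abs{\inner{f_\al}{g_k}}\le C_1L^{1-t}.
\]
By Lemma~\ref{lem:test}\ref{t3}, for large $L$ and every $m\in\N$,
\[
\sum_{L\le N_k<2^mL}N_k\inner f{g_k}\ge C_2^{-1}m\,2^{-m(t-1)}L^{1-t}.
\]
Fix $m\ge\max(20,4C_1C_2)$ and $t=1+1/m$. Then the last sum is at least $2C_1L^{1-t}$. Hence some $k$ with $N_k\asymp L$ satisfies $\inner{f-f_\al}{g_k}\gtrsim L^{-t}$. For this $k$,
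\[
\al J_\ANA(\varphi_k)\lesssim L^{-1-t+3\mu/2}=o(L^{-t-\nu}).
\]
Now \eqref{eq:key} gives $\norm{f-f_\al}\gtrsim L^{-t+\mu/2-\nu}=\al^\varrho$ for all small $\al$, where $\varrho=(t-0.29)/(t+2)$. Since $t\le1.05$, we have $\varrho<1/4$. By Lemma~\ref{lem:exp}\ref{e2}, $\Psi(q)<1/4$, that is, $q<2/5$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The identity of DFD thresholding and $\ell^1$-regularization in the SVD case is unstable under small changes of the data norm. Under \ref{a1}--\ref{a3}, it survives for all operators as an equivalence of errors exactly when the dyadic intervals contain boundedly many quasi-singular values. For power laws, the two inequalities \eqref{eq:region} are the only relations between the exponents. For the Radon transform, an arbitrarily small H\"older continuous perturbation of the data weight can make the variational methods diverge while thresholding converges.

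Three questions are not settled here. The exponents in Section~\ref{sec:basis} refer to a-priori parameters, and data-driven rules may lead to a different region. The range $t<1/3$ for wavelets and total variation in Theorem~\ref{thm:div} is not claimed to be optimal. Finally, our weights are rough, and we make no claim of divergence for smooth or constant weights.

\end{document}
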